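# Algebraic Convergence of Fractional Graph Diffusion from a Convolution Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem on the FROND framework of Kang et al. (2024): on a connected graph, their non-Markovian random walk of order $0<\beta<1$ has a unique stationary distribution, and its continuum limit approaches that distribution at the rate $\Theta(t^{-\beta})$. The proof rests on a quadratic convolution identity, which is the equality $1+j\beta=(1-\beta)+\beta(j+1)$ summed over a power series. It shows that each mode of the diffusion is positive and comparable to its own running average, and both bounds then follow in a few lines. No contour integral, Laplace transform, complete monotonicity theorem or fractional comparison principle is used. The same identity gives the exact leading term, also on directed graphs.

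## 1 Introduction

Graph neural networks driven by the heat equation lose the differences between node features exponentially fast, an effect known as oversmoothing. The FROND framework (Kang et al., 2024) replaces the time derivative by a Caputo derivative of order $\beta$. Its central theoretical result, Theorem 2 of that paper, says that the associated random walk then reaches equilibrium only at the rate $\Theta(t^{-\beta})$.

The difficulty lies in the scalar function $y(t)=E_\beta(-\lambda t^\beta)$, where $E_\beta$ is the Mittag-Leffler function. Its defining series alternates and displays neither its sign nor its decay. The original proof quotes an asymptotic expansion obtained by contour integration. Other arguments use an integral representation, a monotonicity theorem, or a comparison principle with barriers. We discuss them in Appendix A.

Our starting point is the identity

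$$
t\,y(t)=\int_0^t y(s)\,\bigl[1-\beta+\beta\,y(t-s)\bigr]\,ds. \tag{1}
$$

It is a special case of classical formulas for the function of Prabhakar (1971), and it can be checked by comparing coefficients. Our contribution is to use it for the decay estimate. It rules out a first zero of $y$. Once $0<y\le1$ is known, the bracket lies between $1-\beta$ and $1$, so it suffices to estimate $\int_0^t y$, which is easy.

**Main contributions.**

- We prove both bounds on $y$ directly from its series. The proof never needs to know that $y$ is monotone.
- We deduce the full theorem from the transition rule of the walk, using no result of Kang et al. We also prove that the continuum limit exists, and we do not need their aperiodicity assumption.
- In a separate extension, we find the leading term on every strongly connected directed graph, without Jordan blocks.

## 2 Preliminaries

We fix $0<\beta<1$ and recall the two objects that the theorem connects.

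### 2.1 Caputo Fractional Derivative

Write $(f*g)(t)=\int_0^t f(t-s)g(s)\,ds$, and let $\varphi_a(t)=t^a/\Gamma(1+a)$ for $a>-1$, so that $\varphi_0=1$. Euler's beta integral and $\Gamma(1+x)=x\Gamma(x)$ give

$$
\varphi_a*\varphi_b=\varphi_{a+b+1},\qquad t\,\varphi_a=(1+a)\,\varphi_{a+1}. \tag{2}
$$

The Caputo derivative is $D_t^\beta f=\varphi_{-\beta}*f'$. Thus $D_t^\beta\varphi_0=0$, and $D_t^\beta\varphi_a=\varphi_{a-\beta}$ for $a>0$. For a number or square matrix $L$, define

$$
E_\beta(-t^\beta L)=\sum_{j\ge0}(-L)^j\varphi_{j\beta}(t). \tag{3}
$$

Since $\Gamma(1+j\beta)^{1/j}\to\infty$, this is a power series in $t^\beta$ with infinite radius of convergence. Absolute convergence justifies all termwise operations below.

### 2.2 The Non-Markovian Graph Random Walk

As in Kang et al. (2024, Section 2.2), the graph is finite and undirected, with $N\ge2$ nodes, weights $W_{ij}=W_{ji}\ge0$ and degrees $d_i=\sum_jW_{ij}>0$. Distributions are column vectors. Put

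$$
D=\operatorname{diag}(d_i),\qquad A=WD^{-1},\qquad L=I-A,\qquad \pi_i=\frac{d_i}{\sum_j d_j}.
$$

The memory weights are the positive numbers defined by

$$
(1-z)^\beta=1-\sum_{k\ge1}c_kz^k,\qquad b_n=1-\sum_{k=1}^n c_k. \tag{4}
$$

Take a time step $\sigma>0$ with $h:=\sigma^\beta\le c_1=\beta$. Given the positions $R_0,\dots,R_n$ with $n\ge1$, the next position is

- a neighbor of $R_n$, drawn according to $A$, with probability $h$;
- $R_n$ with probability $c_1-h$;
- $R_{n+1-k}$ with probability $c_k$, for $2\le k\le n$;
- $R_0$ with probability $b_n$.

At the first step, the walker moves to a neighbor with probability $h$ and otherwise stays. The law $p_n$ of $R_n$ therefore satisfies

$$
p_{n+1}=b_np_0+\sum_{k=1}^n c_k\,p_{n+1-k}-hLp_n,\qquad n\ge0. \tag{5}
$$

Making the first step idle instead would only delay the sequence of laws by one index, because $b_n+c_n=b_{n-1}$. No statement below would change.

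A distribution $q$ is *stationary* if $p_0=q$ implies $p_n=q$ for all $n$.

## 3 Convergence of Fractional Graph Diffusion

We first identify the continuum limit of the walk and then state its rate of convergence. Complete proofs are in Appendix B.

### 3.1 Continuum Limit of the Random Walk

**Theorem 1.** *As $n\to\infty$ and $n\sigma\to t>0$, the laws $p_n$ converge to*

$$
P(t)=E_\beta(-t^\beta L)\,p_0. \tag{6}
$$

*This function satisfies $D_t^\beta P=-LP$ and $P(0)=p_0$. The same holds for the solution of (5) with any square matrix $L$ and any initial vector.*

**Remark 1.** This contains Theorem 1 of Kang et al. and supplies the existence of the limit. A reader who takes (6) as the definition of $P(t)$ needs only Appendices B.2 and B.3.

### 3.2 Algebraic Convergence to Stationarity

All the analysis behind the rate is in the following lemma.

**Lemma 1.** *Let $\lambda>0$ and $y_\lambda(t)=E_\beta(-\lambda t^\beta)$. There is $\kappa>0$ such that*

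$$
0<y_\lambda(t)\le\frac{\Gamma(\beta)}{\lambda}\,t^{-\beta}\quad(t>0),
\qquad
y_\lambda(t)\ge\kappa\,t^{-\beta}\quad(t\ge1).
$$

Applying it to each eigenvalue of $L$ gives the main theorem.

**Theorem 2** (Kang et al., 2024, Theorem 2, here without aperiodicity). *Let the graph be connected and $0<\beta<1$. Then $\pi$ is the unique stationary distribution of the walk. For every initial distribution $p_0\ne\pi$,*

$$
\|P(t)-\pi\|_2=\Theta(t^{-\beta})\qquad\text{as }t\to\infty.
$$

**Remark 2.** Identity (1) shows why the order matters. For $\beta<1$, the value $y(t)$ is at least the fixed fraction $1-\beta$ of its average over $[0,t]$, which excludes exponential decay. At $\beta=1$ this fraction vanishes.

### 3.3 Directed Graphs and the Leading Term

The next result is not needed for Theorem 2. It covers nonreversible transition matrices, including the non-diagonalizable ones considered in the original proof.

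**Proposition 1.** *Let $A$ be any irreducible column-stochastic matrix, with invariant distribution $\pi$, and let $L=I-A$. Then $\pi$ is the unique stationary distribution of the walk, $L$ is invertible on $H=\{v:\sum_iv_i=0\}$, and*

$$
P(t)-\pi=\frac{t^{-\beta}}{\Gamma(1-\beta)}\,(L|_H)^{-1}(p_0-\pi)+O(t^{-2\beta}).
$$

*In particular, the rate is $\Theta(t^{-\beta})$ whenever $p_0\ne\pi$.*

## 4 Conclusion

The algebraic convergence of fractional graph diffusion follows from two identities between power series. The quadratic one makes each mode positive and comparable to its running average, which forces the lower bound. The linear one bounds that average from above. Both come from Euler's beta integral.

---

Appendix A compares our argument with earlier ones and records what we borrow. Appendix B contains the proofs.

## A Related Work

**Decay of fractional relaxation.** Kang et al. (2024) combine the Perron–Frobenius theorem, the Jordan form and the asymptotic expansion of $E_\beta$. They treat nontrivial Jordan blocks with Laplace transforms and a Tauberian theorem. Such blocks cannot occur on an undirected graph, and the reduction to orthogonal modes is standard (Vergara and Zacher, 2015; Deniskin and Estrada, 2026). The relevant comparison is therefore between proofs of the scalar estimate. We know of four earlier routes.

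1. *Asymptotic expansion.* The expansion in Podlubny (1999, Theorem 1.4) contains the estimate. Its proof needs a Hankel-type contour representation and bounds along the contour.

2. *Mixtures of exponentials.* One can use the spectral density obtained by Laplace inversion (see Mainardi, 2014), or the representation of Pollard (1948), which Deniskin and Estrada (2026) apply to graphs. The representation and the behavior of its density at zero must be established first.

3. *Monotonicity.* The sharp bounds
$$
\frac1{1+\Gamma(1-\beta)x}\le E_\beta(-x)\le\frac1{1+x/\Gamma(1+\beta)},\qquad x\ge0,
$$
appear in Simon (2014, Theorem 4) and Vergara and Zacher (2015, Section 6). They have a short derivation once $y_\lambda$ is known to be nonnegative and nonincreasing. Ignat (2026, Section 2.3) recalls it for the upper bound. That input comes from complete monotonicity or from the theory of completely positive kernels.

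4. *Barriers.* Vergara and Zacher (2015, Section 7) construct sub- and supersolutions and apply a fractional comparison principle. This also covers nonlinear equations.

The third route is closest to ours, and our use of the Volterra equation (8) below is adapted from it. That argument bounds the integral in (8) using the monotonicity of the solution. We use only the evident monotonicity of the kernel $t^{\beta-1}$, and then recover pointwise bounds from (1). This removes the preliminary theorem.

**Convolution identities.** Identity (1) follows from known formulas for three-parameter Mittag-Leffler functions (Prabhakar, 1971; Giusti et al., 2020). In their notation,

$$
y_\lambda*y_\lambda=tE^2_{\beta,2}(-\lambda t^\beta),\qquad \beta E^2_{\beta,2}=E_{\beta,1}-(1-\beta)E_{\beta,2},
$$

where the superscript is the third parameter. See also Cvetko and Cherkaev (2026) on convolutions of such functions. We have not seen (1) used to prove positivity and decay. We verify it directly below.

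**Random walks with memory.** The weights (4) and the use of generating functions for such walks come from Gorenflo et al. (2002). Related scaling limits appear in Pachon et al. (2018). Our proof of Theorem 1 uses this standard method and is included to make the paper self-contained.

## B Proofs of Results

### B.1 Proof of Theorem 1

By the definition of $b_n$, recursion (5) says

$$
(p_{n+1}-p_0)-\sum_{k=1}^nc_k(p_{n+1-k}-p_0)=-hLp_n. \tag{7}
$$

For the formal series $G(z)=\sum_np_nz^n$, this is $(1-z)^\beta\bigl(G-\frac{p_0}{1-z}\bigr)=-hzLG$. Hence

$$
G(z)=\sum_{j\ge0}(-hL)^jz^j(1-z)^{-1-j\beta}p_0.
$$

Taking the coefficient of $z^n$ gives

$$
p_n=\sum_{j=0}^n\theta_{n,j}\,(-L)^j\varphi_{j\beta}(n\sigma)\,p_0,
\qquad
\theta_{n,j}=\frac{\Gamma(n-j+1+j\beta)}{(n-j)!\;n^{j\beta}}.
$$

For fixed $j$, Stirling's formula gives $\theta_{n,j}\to1$. Also $0<\theta_{n,j}\le1$, since log-convexity of $\Gamma$ gives

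$$
\Gamma(n-j+1+j\beta)\le\bigl((n-j)!\bigr)^{1-\beta}(n!)^\beta\le(n-j)!\;n^{j\beta}.
$$

Once $n\sigma\le t+1$, the terms are bounded in norm by the summable sequence $\|L\|^j\varphi_{j\beta}(t+1)\|p_0\|$. Dominated convergence yields (6). Applying $D_t^\beta$ to (3) term by term gives $D_t^\beta P=-LP$. ∎

### B.2 Proof of Lemma 1

Write $y=y_\lambda=\sum_j(-\lambda)^j\varphi_{j\beta}$. Then

$$
y+\lambda\,\varphi_{\beta-1}*y=1, \tag{8}
$$

$$
t\,y=(1-\beta)\,(1*y)+\beta\,(y*y). \tag{9}
$$

Both follow from (2). For (8), use $\varphi_{\beta-1}*\varphi_{j\beta}=\varphi_{(j+1)\beta}$. For (9), which is (1), the coefficients of $(-\lambda)^j\varphi_{j\beta+1}$ in $ty$, $1*y$ and $y*y$ are $1+j\beta$, $1$ and $j+1$, respectively.

The function $y$ is continuous and $y(0)=1$. At a first zero of $y$, the left side of (9) would vanish and the right side would be positive. So $y>0$, and then (8) gives $y\le1$. Thus $0\le y*y\le1*y$, and (9) yields

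$$
(1-\beta)\,V(t)\le t^\beta y(t)\le V(t),
\qquad\text{where } V(t)=t^{\beta-1}\int_0^ty(s)\,ds. \tag{10}
$$

*Upper bound.* Since $t^{\beta-1}\le(t-s)^{\beta-1}$ for $0\le s<t$, equations (10) and (8) give

$$
t^\beta y(t)\le V(t)\le\Gamma(\beta)\,(\varphi_{\beta-1}*y)(t)\le\Gamma(\beta)/\lambda.
$$

*Lower bound.* By (10), $tV'(t)=t^\beta y(t)-(1-\beta)V(t)\ge0$. Hence, for $t\ge1$,

$$
t^\beta y(t)\ge(1-\beta)V(t)\ge(1-\beta)V(1)=:\kappa>0. \qquad ∎
$$

### B.3 Proof of Theorem 2

Give $\mathbb R^N$ the inner product $\langle u,v\rangle=\sum_iu_iv_i/d_i$, with norm $\|\cdot\|_D$. By symmetry of $W$,

$$
\langle u,Lv\rangle=\frac12\sum_{i,j}W_{ij}\Bigl(\frac{u_i}{d_i}-\frac{u_j}{d_j}\Bigr)\Bigl(\frac{v_i}{d_i}-\frac{v_j}{d_j}\Bigr).
$$

So $L$ is self-adjoint and positive semidefinite, and connectedness gives $\ker L=\mathbb R\pi$. By (7), a distribution $q$ is stationary exactly when $Lq=0$, that is, when $q=\pi$.

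The entries of $p_0-\pi$ sum to zero, so this vector is orthogonal to $\pi$. If $p_0\ne\pi$, it is therefore a nonempty sum $\sum_kv_k$ of nonzero orthogonal eigenvectors of $L$ with eigenvalues $\lambda_k>0$. By (6), $P(t)-\pi=\sum_ky_{\lambda_k}(t)v_k$. Lemma 1 now gives

$$
\|P(t)-\pi\|_D^2=\sum_ky_{\lambda_k}(t)^2\,\|v_k\|_D^2=\Theta(t^{-2\beta}).
$$

The norms $\|\cdot\|_D$ and $\|\cdot\|_2$ are equivalent, which proves the theorem. ∎

### B.4 Proof of Proposition 1

The matrix $B=(I+A)/2$ is stochastic, irreducible and aperiodic. The convergence theorem for finite Markov chains states that $B^m\to\pi\mathbf 1^{\mathsf T}$. Since $L=2(I-B)$, it follows that $\ker L=\mathbb R\pi$, and (7) gives the claim on stationarity.

On the invariant subspace $H$ we have $B^m\to0$, so there is a norm on $H$ for which $\rho:=\|B|_H\|<1$. From now on, all operators are restricted to $H$. In particular, $L$ is invertible.

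Put $\lambda=2(1-\rho)>0$. For $2h\le\beta$ and $c\in\{c_1,1\}$,

$$
\|cI-hL\|=\|(c-2h)I+2hB\|\le c-h\lambda.
$$

In (5), the coefficient of the current state is $cI-hL$, with $c=1$ if $n=0$ and $c=c_1$ otherwise. All other coefficients are nonnegative scalars. By induction, every solution $u_n$ of (5) in $H$ satisfies $\|u_n\|\le a_n\|u_0\|$, where $a_n$ solves the scalar recursion with $L=\lambda$ and $a_0=1$. Apply Theorem 1 to both recursions, and then Lemma 1. For $S(t)=E_\beta(-t^\beta L)$, this gives

$$
\|S(t)\|\le y_\lambda(t)\le\frac{\Gamma(\beta)}{\lambda}\,t^{-\beta},\qquad t>0. \tag{11}
$$

The coefficient comparisons behind (8) and (9) remain valid with $L$ in place of $\lambda$. Convolving the matrix form of (8) with $\varphi_{-\beta}$ gives

$$
1*S=L^{-1}\bigl(\varphi_{1-\beta}I-\varphi_{-\beta}*S\bigr).
$$

Substituting this into the matrix form of (9), and using $(1-\beta)\varphi_{1-\beta}=t\varphi_{-\beta}$, we obtain

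$$
t\,\bigl(S-\varphi_{-\beta}L^{-1}\bigr)=\beta\,S*S-(1-\beta)\,L^{-1}(\varphi_{-\beta}*S).
$$

By (11) and (2), both convolutions are $O(t^{1-2\beta})$. Divide by $t$ and apply both sides to $p_0-\pi$. ∎

## Limitations

The constants in Lemma 1 are weaker than the sharp ones recalled in Appendix A, and our argument does not give complete monotonicity. Like the original theorem, our results concern linear diffusion with a fixed transition matrix. They do not cover attention weights that change with the evolving features.
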